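# Exact Sample Complexity of Kalman Filtering for Unknown Systems with Many Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the state of the Kalman Filter (KF) can be learned, up to a change of basis, from $N$ output samples of an unknown stable Gaussian linear system with $m$ sensors. The order $n$ and the underlying dynamics are fixed, the mixing of the sensors is arbitrary, and $m\to\infty$ with $N/m\to\alpha>1$. In this regime we determine the minimax error of learned linear time invariant filters exactly. It equals the error of a KF that knows the system but receives additional white measurement noise, whose level solves a matrix fixed point equation. No learner does better in the worst case over the mixing, even if it is told the dynamics. A polynomial time algorithm that knows only $n$ attains this limit. The formula yields a sharp threshold on $N/m$ below which nothing can be learned. It also shows that, for $\alpha\gtrsim n^2$, the worst limiting squared error over systems of order $n$, measured relative to the innovations, is $\Theta(n^2m/N)$. This rate contains no spectral gap, and it exceeds the parameter count $nm/N$ by a factor of $n$.

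## 1. Introduction

Much of forecasting in control, econometrics and machine learning rests on the linear time invariant (LTI) model
$$z_{k+1}=Az_k+w_k,\qquad y_k=Cz_k+v_k \tag{1}$$
with Gaussian noise. The Kalman Filter (KF) condenses the history of the $m$ outputs into an $n$-dimensional state that carries everything needed for prediction. If the model is unknown, this state has to be learned.

Tsiamis, Matni and Pappas (2020) proved that subspace identification, followed by Certainty Equivalent (CE) or robust filter synthesis, recovers the state from $N$ samples with error $\tilde O(1/\sqrt N)$. Their upper bound degrades with the spectral gaps and the conditioning of the system. It leaves open how many samples a given system requires, whether other architectures avoid the spectral gaps, and whether robustness is necessary.

We answer these questions in the limit where the number of sensors is large and $N$ is proportional to $m$. Here the parameters cannot be estimated consistently. The identification step of that paper is not even defined, since it regresses on order $m\log N$ variables.

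Our contributions, all for fixed stable dynamics and LTI filters, are the following:

i) we prove a lower bound on the entire error covariance that holds for every learner;

ii) we give a polynomial time algorithm whose error covariance converges to this bound;

iii) we deduce the exact threshold for learning, and the worst-case rate $\Theta(n^2m/N)$ for $N/m\gtrsim n^2$;

iv) we show that keeping the nominal filter poles, as an ideal CE design would, can increase the required ratio $N/m$ by an arbitrarily large factor.

**Related work.** The closest work is Tsiamis, Matni and Pappas (2020), which builds on Tsiamis and Pappas (2019). Sattar et al. (2026) obtain an $\tilde O(1/\sqrt N)$ state recovery bound for two-layer autoregressive models. Ye et al. (2026) show that outputs alone cannot determine the state in a prescribed basis. Online methods (Ghai et al., 2020; Tsiamis and Pappas, 2023) predict outputs rather than states. These works do not identify the optimal state error.

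For high-dimensional time series, random matrix theory describes particular statistics, such as lagged covariances (Li, Wang and Yao, 2017; Loubaton and Tieplova, 2019). For independent samples with two views, Bykhovskaya and Gorin (2023) compute the accuracy of canonical correlation analysis, and Du, Hu and Lepsveridze (2026) establish optimal recovery thresholds. We treat coupled dynamics with all their lags, and optimize the out-of-sample filtering error over all learners.

Several of our ideas come from elsewhere. Effective Gaussian channels with self-consistent noise levels are familiar from generalized linear models (Barbier et al., 2019). Our first algorithmic step resembles spectral estimators for single-index and multi-index models with isotropic covariates (Mondelli and Montanari, 2019; Kovačević, Zhang and Mondelli, 2025; Krzakala, Mergny and Piccolo, 2026). Viewing the data as a random subspace with planted vectors is standard; see Mao and Wein (2021). The use of the triangular group for unknown covariances follows James and Stein (1961). The factorization in Lemma 8 is adapted from Lehner (1999).

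**Paper structure.** Section 2 sets up the problem. Sections 3 and 4 give the lower bound and the algorithm. Section 5 derives the sample complexity, Section 6 solves two examples, and Section 7 concludes. The proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean or Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the corresponding inner product. The spectral radius is $\rho(\cdot)$, and $\Pi_V$ is the orthogonal projection onto $V$. A scalar added to a matrix is a multiple of the identity. For a function of frequency, $\overline G=\frac1{2\pi}\int_{-\pi}^{\pi}G(\omega)\,d\omega$. "With high probability" (whp) means with probability tending to one. Constants $\mathcal C$ do not depend on $m$ or $N$.

## 2. Problem Formulation

We use the innovation form of (1):
$$x_{k+1}=Ax_k+Ke_k,\qquad y_k=Cx_k+e_k,\qquad x_0=0. \tag{2}$$
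Here $x_k\in\mathbb R^n$ is the KF state, $y_k\in\mathbb R^m$, and the $e_k$ are i.i.d. $\mathcal N(0,R)$.

**Assumption 1.** The order $n$ is known and $A,C,K,R$ are unknown. Moreover, $R\succ0$, $(A,C)$ is observable, $\rho(A)<1$ and $\rho(A-KC)<1$.

Every such system with $m\ge 2n$ can be written as
$$y_k=M\begin{bmatrix}s_k\\ \xi_k\end{bmatrix}. \tag{3}$$
In this representation:

- $M$ is an invertible $m\times m$ matrix;
- $s_k\in\mathbb R^r$, with $r\le2n$, is the output of a system $(A,C_0,K_0,R_0)$ with the same state $x_k$ and with stationary output covariance $I$;
- $\xi_k$ is standard white noise, independent of $s$.

To see this, whiten the outputs so that $R=I$. Then rotate them so that the column space of $C$ and the row space of $K$ lie in the first $2n$ coordinates, and normalize those coordinates.

We call $(A,C_0,K_0,R_0)$ the *core*. Its stationary autocovariances are $\Lambda_k=\mathbb E s_{j+k}s_j^\top$. Its spectral density $F(\omega)=\sum_k\Lambda_ke^{-ik\omega}$ is positive definite and satisfies $\overline F=I$.

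**Assumption 2.** The core is fixed, $M$ is arbitrary, and $m\to\infty$ with $N/m\to\alpha\in(1,\infty)$.

A *learner* is any measurable, possibly randomized, map from $y_0,\dots,y_{N-1}$ to a square summable sequence $\Phi_t\in\mathbb R^{n\times m}$. Its filter and error are
$$\tilde x_k=\sum_{t\ge1}\Phi_ty_{k-t},\qquad \tilde P=\operatorname{Cov}(x_k\mid\tilde x_k),\qquad \tilde J^2=\operatorname{tr}\tilde P . \tag{4}$$
The covariance is evaluated in steady state with the filter held fixed. Thus $\tilde J^2=\min_B\mathbb E|x_k-B\tilde x_k|^2$ is the error after the best change of basis. Class (4) contains the stable CE and robust filters of Tsiamis, Matni and Pappas (2020).

**Problem 1 (Exact sample complexity).** For each core and each $\alpha$, find the smallest limiting error that a learner can guarantee for all $M$, and attain it without knowing the core.

## 3. Estimation Limits for Learned Kalman Filtering

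For an $r\times r$ matrix $\Gamma\succeq0$, consider an observer who knows the system but sees only
$$o_k=\Gamma^{1/2}s_k+\nu_k, \tag{5}$$
where $\nu$ is independent standard white noise. Let
$$P(\Gamma)=\operatorname{Cov}(x_k\mid o_j,\ j<k)$$
be its steady-state error, which solves the usual filtering Riccati equation. In particular, $P(0)$ is the covariance of the state.

The error spectrum for smoothing $s$ from $o$ is $E(\Gamma)=(F^{-1}+\Gamma)^{-1}$. The relevant noise level is determined by
$$\overline{E(\Gamma)}^{\,-1}=I+\Gamma/\kappa,\qquad \kappa=1-1/\alpha . \tag{6}$$
By Lemma 6, equation (6) has a largest positive semidefinite solution $\Gamma_*$, which a monotone iteration computes. Put $P_*=P(\Gamma_*)$.

**Theorem 1 (Lower bound).** *Let Assumptions 1 and 2 hold and fix $\varepsilon>0$. There are distributions of $M$, one for each $m$, under which every learner, even one that knows the core, satisfies*
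$$\tilde P\succeq P_*-\varepsilon I\quad\text{whp}.$$

To interpret (6), let $D$ be the error covariance for estimating $s_k$ from all $o_j$ with $j\ne k$. Then $\overline E^{-1}=D^{-1}+\Gamma$, so (6) reads
$$\Gamma=(\alpha-1)(D^{-1}-I).$$
The matrix $D^{-1}-I$ measures what the other time steps reveal about $s_k$. These time steps act as noisy labels for learning to read $s_k$ from $y_k$, and learning multiplies their signal-to-noise ratio by $(N-m)/m$.

## 4. Estimation Guarantees for Compressed Kalman Filtering

The algorithm compresses the sensors to $O(\log N)$ channels and then applies subspace identification to held-out data.

We treat an $N\times r$ matrix as a signal of length $N$ with values in $\mathbb R^r$. A matrix function $G(\omega)$ acts on signals by circular convolution, that is, by multiplying the discrete Fourier transform. For a subspace $V\subset\mathbb R^N$, let $V^r$ be the space of signals whose columns lie in $V$. The *compression* of $G$ to $V^r$ is $\Pi_{V^r}G|_{V^r}$.

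Consider all pairs consisting of a Hermitian $2n\times2n$ trigonometric polynomial with rational coefficients and a rational number in $(0,1)$. List them as $(G_j,\beta_j)$, in order of description length.

**Algorithm 1.** Set $r=2n$, $p=\lceil\log N\rceil$ and $N_{\rm h}=\lceil\sqrt N\rceil$.

1. For each $j\le p$ with $m\le\lfloor\beta_jN\rfloor\le N-N_{\rm h}$, let the rows of $Y_j$ be the first $\lfloor\beta_jN\rfloor$ samples. Let $V_j$ be the column space of $Y_j$. Compute the $r^2$ eigenvectors of the compression of $G_j$ to $V_j^r$ whose eigenvalues are closest to zero, breaking ties as a function of $V_j$.
2. Write each eigenvector as $Y_jW$ with $W\in\mathbb R^{m\times r}$. Let $\hat{\mathcal W}$ be the span of the columns of all these matrices $W$.
3. On the last $N_{\rm h}$ samples, choose a basis $\hat W$ of $\hat{\mathcal W}$ that is orthonormal for the sample covariance, and put $v_k=\hat W^\top y_k$. Regress $v_k^+=(v_k,\dots,v_{k+n-1})$ on $v_k^-=(v_{k-p},\dots,v_{k-1})$ to obtain $\hat G$.
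4. Let $\hat U$ contain the top $n$ principal directions of the fitted values $\hat Gv_k^-$. Return the filter $\tilde x_k=\hat U^\top\hat Gv_k^-$.

The main cost is $O(\log N)$ symmetric eigenvalue problems of size $2nm$.

**Theorem 2 (Optimal filter).** *Under Assumptions 1 and 2, for every sequence of matrices $M$, Algorithm 1 satisfies $\tilde P\to P_*$ in probability.*

The useful candidates are those with $G_j$ close to $F^{-1}-\kappa$. We will see that the near-kernel of this compression contains everything that the record reveals about $s$.

## 5. End-to-End Sample Complexity for the Kalman Filter

Theorems 1 and 2 solve Problem 1: the minimax limit of $\tilde J^2$ is $\operatorname{tr}P_*$. To locate the onset of learning, let $\mu$ be the largest eigenvalue of the map
$$X\mapsto\sum_{k\neq0}\Lambda_kX\Lambda_k^\top$$
on symmetric matrices.

**Corollary 3 (Sharp threshold).** *Under Assumptions 1 and 2, if $(\alpha-1)\mu\le1$ then $P_*=P(0)$. Otherwise $\operatorname{tr}P_*<\operatorname{tr}P(0)$.*

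Below $N\approx m(1+1/\mu)$, therefore, no learner can guarantee any improvement over the filter $\tilde x_k=0$. Since samples can be discarded, this conclusion also covers $N\le m$.

To compare different systems, we use the basis-free error
$$\mathcal J_*^2=\operatorname{tr}(R^{-1}CP_*C^\top)=\operatorname{tr}(R_0^{-1}C_0P_*C_0^\top).$$
It is the excess error, relative to the innovations, of the best output prediction based on the learned state.

**Theorem 4 (Worst-case sample complexity).** *There are universal constants $c_1,c_2,c_3>0$ such that, for all $n$ and all $\alpha\ge c_3n^2$,*
$$c_1\frac{n^2}{\alpha}\le\sup\mathcal J_*^2\le c_2\frac{n^2}{\alpha},$$
*where the supremum is over cores of order at most $n$ satisfying Assumption 1.*

A small error $\epsilon$ thus takes $\Theta(n^2m/\epsilon^2)$ samples in the worst case, although $C$ and $K$ have only $2nm$ entries. The bound involves neither $1-\rho(A)$, nor $1-\rho(A-KC)$, nor any observability constant. Note the order of limits: $m\to\infty$ comes first, so these quantities may still affect how large $m$ must be.

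## 6. Examples

**A slow pole.** Let $s_k=as_{k-1}+e_k$ have unit variance, with $0<a<1$. Then $x_k=as_{k-1}$ and $\mu=2a^2/(1-a^2)$. Direct integration gives $\overline E^{-2}=\Gamma^2+2(1+\mu)\Gamma+1$. Above the threshold, (6) yields
$$\Gamma_*=\frac{2\kappa(\kappa(1+\mu)-1)}{1-\kappa^2}.$$
The process is Markov and reversible, so the past and the future of $o$ add equal precision about $s_k$. Hence $\overline E^{-1}=2P(0)/P(\Gamma)-1-\Gamma$, and
$$\frac{P_*}{P(0)}=\min\left\{1,\ \frac{1-a^2}{2a^2(\alpha-1)}\right\}. \tag{7}$$
The relative error *decreases* as the pole approaches the unit circle. Above the threshold, $\mathcal J_*^2=1/(2(\alpha-1))$ for every $a$.

**A slow filter.** Let $s_k=(\epsilon_k-a\epsilon_{k-1})/\sqrt{1+a^2}$, where $\epsilon$ is standard white noise and $1/2\le a<1$. Here $x_k=\epsilon_{k-1}$ and $A-KC=a$. An ideal CE design would have the correct closed-loop pole and would only need to learn the gain:
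$$\tilde x_{k+1}=a\tilde x_k+\hat Ky_k. \tag{8}$$

**Proposition 5 (Cost of the nominal pole).** *For this core and under Assumption 2, there are distributions of $M$ under which every learned filter of the form (8) satisfies*
$$\tilde J^2\ge\frac1{1+\alpha^2(1-a)}\quad\text{whp}.$$
*In contrast, $P_*\le4c_2/\alpha$ whenever $\alpha\ge c_3$.*

To reach $\tilde J^2\le1/2$, filter (8) needs $\alpha\ge(1-a)^{-1/2}$. For Algorithm 1, a universal constant suffices. Moving the filter pole away from its nominal value is therefore necessary in this example.

## 7. Conclusions & Future Work

With many sensors, not knowing the system is exactly as costly as adding the measurement noise specified by (6). This gives the full learning curve, its threshold, and a tight worst-case rate without spectral gaps.

The results are asymptotic, and they concern Gaussian noise, fixed order and LTI filters. We prove no rate of convergence in $m$, and the list in Algorithm 1 may reach a good candidate very slowly. A practical search for this candidate, growing orders, and nonlinear filters remain to be studied.

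## References

- A. Bandeira, M. Boedihardjo, R. van Handel (2023). Matrix concentration inequalities and free probability. *Invent. Math.*; arXiv:2108.06312.
- J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*.
- A. Bykhovskaya, V. Gorin (2023). High-dimensional canonical correlation analysis. arXiv:2306.16393.
- H. Du, H. Hu, S. Lepsveridze (2026). Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.
- U. Ghai, H. Lee, K. Singh, C. Zhang, Y. Zhang (2020). No-regret prediction in marginally stable systems. *COLT*.
- W. James, C. Stein (1961). Estimation with quadratic loss. *Fourth Berkeley Symposium*.
- F. Kovačević, Y. Zhang, M. Mondelli (2025). Spectral estimators for multi-index models: precise asymptotics and optimal weak recovery. arXiv:2502.01583.
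- F. Krzakala, P. Mergny, V. Piccolo (2026). Spectral phase transitions in Gaussian multi-index models. arXiv:2608.12183.
- F. Lehner (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.*
- Z. Li, Q. Wang, J. Yao (2017). Identifying the number of factors from singular values of a large sample auto-covariance matrix. *Ann. Statist.*
- P. Loubaton, D. Tieplova (2019). On the behaviour of large empirical autocovariance matrices between the past and the future. arXiv:1911.08933.
- C. Mao, A. Wein (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
- A. Paterson (1988). *Amenability*. AMS.
- Y. Sattar, S. Choi, L. Maynard-Zhang, Y. Jedra, M. Fazel, S. Dean (2026). Two-layer linear auto-regressive models estimate latent states. arXiv:2606.12691.
- A. Tsiamis, N. Matni, G. Pappas (2020). Sample complexity of Kalman filtering for unknown systems. *L4DC*.
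- A. Tsiamis, G. Pappas (2019). Finite sample analysis of stochastic system identification. *CDC*.
- A. Tsiamis, G. Pappas (2023). Online learning of the Kalman filter with logarithmic regret. *IEEE Trans. Automat. Control*.
- L. Ye, A. Zhang, M. Chi, B. Du, J. Hu (2026). Online learning of Kalman filtering: from output to state estimation. arXiv:2603.27159.

## Appendix A. Properties of the fixed point

The proof of Theorem 1 appends white samples to the record. To allow for this, add one extra point to the frequency circle, at which $F=I$. Averages give this point weight $\zeta/(1+\zeta)$, where $\zeta\ge0$. The main text is the case $\zeta=0$.

A *symbol* is a continuous $r\times r$ matrix function $G$ that is real at the extra point and for which $G(-\omega)$ is the complex conjugate of $G(\omega)$. Averages of symbols are real.

For $\kappa\in(0,1)$ and symmetric $X$, define
$$\mathcal K(\Gamma)=\kappa\big(\overline{E(\Gamma)}^{\,-1}-I\big),\qquad \mathcal LX=\overline{FXF}.$$
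The map $\mathcal L$ is self-adjoint and positive semidefinite. Call $\kappa$ *regular* if $1/\kappa$ is not an eigenvalue of $\mathcal L$. The derivative of $\mathcal K$ is
$$\mathcal K'(\Gamma)X=\kappa\,\overline E^{-1}\,\overline{EXE}\;\overline E^{-1}. \tag{9}$$

**Lemma 6.**

(a) *For $t>0$, the equation $\Gamma=t+\mathcal K(\Gamma)$ has a unique solution $\Gamma_t\succeq0$. As $t\downarrow0$, it decreases to the largest solution $\Gamma_*$ of $\Gamma=\mathcal K(\Gamma)$.*

(b) *$F$ is block diagonal with respect to the range and the kernel of $\Gamma_*$.*

(c) *$\rho(\mathcal K'(\Gamma_*))\le1$. If $\kappa$ is regular, the inequality is strict and $\Gamma_t$ extends analytically to $t\in(-\eta,\infty)$ for some $\eta>0$.*

(d) *$\Gamma_*\ne0$ if and only if $\kappa\|\mathcal L\|>1$.*

(e) *$\Gamma_*$ is continuous in $\kappa$, and $P(\Gamma)$ is continuous in $\Gamma\succeq0$.*

*Proof.* (a) We have
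$$v^\top\overline E^{-1}v=\min\big\{\overline{u^*(F^{-1}+\Gamma)u}:\ \overline u=v\big\}.$$
Hence $\mathcal K$ is monotone and concave, $\mathcal K(0)=0$, and $\mathcal K(\Gamma)\preceq\kappa(\Gamma+\overline{F^{-1}})$.

For $t\ge0$, iterate $t+\mathcal K$ starting from a large multiple of $I$. The iterates decrease to a solution $\Gamma_t$ that dominates every $\Gamma\succeq 0$ with $\Gamma\preceq t+\mathcal K(\Gamma)$. This gives maximality, monotonicity in $t$, and the limit.

For uniqueness, let $\Gamma$ be a solution with $t>0$, and let $\theta\in(0,1]$ be maximal with $\Gamma\succeq\theta\Gamma_t$. Concavity gives $\Gamma\succeq\theta\Gamma_t+(1-\theta)t$, so $\theta=1$.

(b) Suppose $\Gamma_*v=0$. The fixed point equation gives $v^\top\overline{(F-E)}v=0$. Since $F-E=E\Gamma_*F$ is positive semidefinite, $\Gamma_*Fv=0$. So the Hermitian matrix $F$ preserves the kernel, and hence the range.

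(c) The map (9) preserves positive semidefiniteness. Its spectral radius is therefore below one if $\mathcal K'X\prec X$ for some $X\succ0$. By concavity, $\mathcal K'(\Gamma_t)\Gamma_t\preceq\Gamma_t-t$. So the radius is below one for $t>0$, and at most one in the limit.

At $\Gamma_*$, the identity $E\Gamma_*E=E-EF^{-1}E$ gives
$$\Gamma_*-\mathcal K'(\Gamma_*)\Gamma_*=\kappa\,\overline{(E\overline E^{-1}-F)^*F^{-1}(E\overline E^{-1}-F)}. \tag{10}$$
If this form vanishes at $v$, then $\overline E^{-1}v=(I+\Gamma_*F)v$. Averaging gives $\Gamma_*v/\kappa=\Gamma_*v$, so $\Gamma_*v=0$. Thus (10) is positive definite on the range of $\Gamma_*$.

On the kernel block, $\mathcal K'=\kappa\mathcal L$, whose radius there is below one when $\kappa$ is regular. In that case
$$X=\Gamma_*+\sum_{j\ge0}(\kappa\mathcal L)^j\Pi_{\ker\Gamma_*}$$
satisfies $X\succ0$ and $\mathcal K'X\prec X$. The analytic implicit function theorem now applies at every $t\ge0$.

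(d) If $\Gamma_*=0$, then (c) gives $\kappa\|\mathcal L\|\le1$. Otherwise consider the concave function $\theta\mapsto\langle\Gamma_*,\mathcal K(\theta\Gamma_*)-\theta\Gamma_*\rangle$. It vanishes at $0$ and $1$, and by (10) it has negative slope at $1$. Its slope at $0$ is therefore positive, which gives $\kappa\|\mathcal L\|>1$.

(e) Limits of solutions are solutions, so they are dominated by $\Gamma_*$. Conversely, by (10), the implicit function theorem on the range block gives a solution near $\Gamma_*$ for each nearby $\kappa$. This proves the first claim.

The optimal filter for (5) has squared $\mathcal H_2$ norm at most $\operatorname{tr}P(0)$, because $\nu$ is white. The errors of such filters are equicontinuous in $\Gamma^{1/2}$, which proves the second claim. ∎

By uniqueness, $\Gamma_t$ is block diagonal whenever $F$ is, and it equals $t/(1-\kappa)$ on a white block. Padding the core with white outputs to reach $r=2n$ therefore leaves $P_*$ unchanged.

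## Appendix B. Random subspace preliminaries

In Appendices B and C, $N$ is the total number of rows and $\kappa=\lim(1-m/N)$. The record is $Y=[S,Z]M^\top$, where $Z$ is an independent standard Gaussian $N\times(m-r)$ matrix. The signal $S$ is a trajectory of the core followed by independent standard white samples, in asymptotic proportion $1:\zeta$.

A symbol acts by circular convolution on the first part of a signal, and samplewise, through its value at the extra point, on the second. This action respects products and adjoints, and the trace of the operator $G$ is $N(\operatorname{tr}\overline G+o(1))$.

Let $\Sigma$ be the covariance of $S$. The filters from innovations to outputs and back have exponentially decaying coefficients. Hence $\Sigma^{\pm1}$ have bounded norms and differ from the operators $F^{\pm1}$ by $O(1)$ in Frobenius norm. By Chebyshev's inequality, every bounded operator $\mathcal A$ independent of $S$ satisfies
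$$\langle S,\mathcal AS\rangle=\operatorname{tr}(\mathcal AF)+o_P(N). \tag{11}$$

Let $V_0$ and $V$ be the column spaces of $Z$ and $Y$. Since $V_0$ is uniformly distributed and independent of $S$, in probability
$$S^\top S/N\to I,\qquad S^\top(I-\Pi_{V_0})S/N\to\kappa I. \tag{12}$$

Put $T=F^{-1}-\kappa$. Let $H_0$ and $H$ be its compressions to $V_0^r$ and $V^r$. Write $E_t=E(\Gamma_t)$ and $E=E(\Gamma_*)$.

**Lemma 7.** *For $t\ge1$, let $\mathfrak R=(H_0+t)^{-1}$, extended by zero. For every symbol $G$, $N^{-1}\operatorname{tr}(G\mathfrak R)\to\operatorname{tr}\overline{GE_t}$ in probability.*

*Proof.* Put $Q=I-\mathfrak R(T+t)$. Rotating $V_0$ with antisymmetric generator $\Omega$ changes $\mathfrak R$ at the rate
$$Q\Omega\mathfrak R-\mathfrak R\Omega Q^\top .$$
So $\mathfrak R$ is a Lipschitz function of the rotation, and its normalized traces concentrate by the Poincaré inequality on $SO(N)$.

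By invariance, this derivative has mean zero. Let $\Omega$ have entry $1$ at $(i,j)$ and $-1$ at $(j,i)$. Take the $r\times r$ block $(i,l)$ of the derivative and sum over $i$. This gives
$$\mathbb E\Big[\Big(\sum_iQ_{ii}\Big)\mathfrak R-\Big(\sum_i\mathfrak R_{ii}\Big)Q^\top\Big]=\mathbb E\big[Q^\sharp\mathfrak R-\mathfrak R^\sharp Q^\top\big],$$
where $(Q^\sharp)_{ji}=Q_{ij}$. The right side has bounded norm because $r$ is fixed. Cyclicity of the trace over the time index gives $\sum_iQ_{ii}=(N-m+r)I$.

Put $\Psi_N=\kappa(N^{-1}\mathbb E\sum_i\mathfrak R_{ii})^{-1}$, which is bounded above and below by positive constants. Dividing by $N$ and using concentration, we obtain, in norm,
$$\mathbb E\mathfrak R=(T+t+\Psi_N)^{-1}+o(1).$$
Averaging the diagonal blocks shows that every limit point of $t-\kappa+\Psi_N$ solves $\Gamma=t+\mathcal K(\Gamma)$. By Lemma 6(a), it equals $\Gamma_t$. ∎

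**Lemma 8.** *If $\kappa$ is regular, there is $\eta>0$ such that whp $H$ has at most $r^2$ eigenvalues in $[-\eta,\eta]$.*

*Proof.* We use Theorem 2.1 of Bandeira, Boedihardjo and van Handel (2023), in the following form. Let $\mathcal X=A_0+\sum_{a\ge1}g_aA_a$ have self-adjoint $d\times d$ coefficients and i.i.d. standard Gaussian $g_a$. Let $\mathcal X_{\rm free}$ be obtained by replacing the $g_a$ with free semicircular elements. Put $\sigma^2=\|\sum_{a\ge1}A_a^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $\mathcal X$. Then, with probability at least $1-e^{-u^2}$, all eigenvalues of $\mathcal X$ lie within
$$\mathcal C\big(\sqrt{v\sigma}(\log d)^{3/4}+vu\big)$$
of the spectrum of $\mathcal X_{\rm free}$.

Realize $V_0$ as the kernel of an $(N-m+r)\times N$ matrix $\mathsf G$ with i.i.d. $\mathcal N(0,1/N)$ entries. Set
$$\mathcal X=\begin{bmatrix}T&\mathsf G^\top\otimes I\\ \mathsf G\otimes I&0\end{bmatrix},\qquad \mathcal D=\begin{bmatrix}E&0\\0&-\overline E^{-1}\end{bmatrix}.$$
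Here $\sigma=O(1)$ and $v=O(N^{-1/2})$. We have $\sum_aA_a\mathcal DA_a=\operatorname{diag}(-\kappa\overline E^{-1},\overline E)+o(1)$. The fixed point equation therefore gives
$$A_0=\mathcal D^{-1}+\sum_aA_a\mathcal DA_a+o(1).$$

Represent the semicircular elements as $l_a+l_a^*$ on the full Fock space, where $l_a^*l_b=\delta_{ab}$. With $L=\sum_aA_a\otimes l_a$,
$$\mathcal X_{\rm free}=(I+\mathcal DL)^*\mathcal D^{-1}(I+\mathcal DL)+o(1).$$

Moreover, $\|(\mathcal DL)^k\|^2=\|\mathcal N^k(I)\|$, where $\mathcal N(B)=\sum_aA_a\mathcal DB\mathcal DA_a$. The map $\mathcal N$ preserves block diagonal matrices whose two blocks are constant $r\times r$ symbols. On this fixed finite-dimensional space it converges to
$$(B_1,B_2)\mapsto\big(\kappa\overline E^{-1}B_2\overline E^{-1},\ \overline{EB_1E}\big).$$
By (9), the square of this limit has spectral radius $\rho(\mathcal K'(\Gamma_*))<1$. So $(I+\mathcal DL)^{-1}$ is uniformly bounded. Hence so is $\mathcal X_{\rm free}^{-1}$, and whp so is $\mathcal X^{-1}$.

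If $H_0\phi=\lambda\phi$, then $\mathcal X(\phi,\psi)=(\lambda\phi,0)$ for some $\psi$. Thus whp $H_0$ has no eigenvalue in some fixed interval $[-\eta,\eta]$. Since $V_0^r$ has codimension $r^2$ in $V^r$, interlacing finishes the proof. ∎

For regular $\kappa$, take $\eta$ small enough for Lemmas 6(c) and 8. Fix a continuous function $\chi$ that equals $1$ near zero and is supported in $(-\eta/2,\eta/2)$. Define
$$\hat S=\chi(H)S .$$

**Lemma 9.** *If $\kappa$ is regular, then for every symbol $G$,*
$$N^{-1}\langle GS,\hat S\rangle\to\operatorname{tr}\overline{G^*(F-E)}\quad\text{in probability}.$$

*Proof.* Fix $t\ge1$ and put $B=I-\overline{E_t}$ and $\Psi=\kappa\overline{E_t}^{-1}$. Then
$$E_t^{-1}=T+t+\Psi,\qquad \Psi B=\Gamma_t-t.$$
Define
$$\phi=BS-\mathfrak R\big((T+t)B-t\big)S\in V^r,\qquad \varrho=(T+t)\phi-tS .$$
By construction, $\varrho\perp V_0^r$.

By (11) and Lemma 7, we may replace $\mathfrak R$ with $E_t$ in inner products with $GS$, at a cost of $o_P(N)$. This replaces $\phi$ with $E_t\Gamma_tS$, and $\varrho$ with $\Psi(B-E_t\Gamma_t)S$. Since $E_t\Gamma_tF=F-E_t$, we have $\overline{(B-E_t\Gamma_t)F}=0$. Hence $\langle XS,\varrho\rangle=o_P(N)$ for each constant matrix $X$.

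Together with (12), this gives $|\Pi_{V^r}\varrho|=o_P(\sqrt N)$. As $H+t\succeq1-\kappa$, it follows that $|\phi-t(H+t)^{-1}S|=o_P(\sqrt N)$. Therefore
$$N^{-1}\langle GS,t(H+t)^{-1}S\rangle\to\operatorname{tr}\overline{G^*(F-E_t)}. \tag{13}$$

Consider the signed measures $f\mapsto N^{-1}\langle GS,f(H)S\rangle$. They have bounded total variation whp and are supported in a fixed interval $[-\kappa,\mathcal C]$. The functions $(\lambda+t)^{-1}$ with $t\ge1$ span a dense set of continuous functions there. So these measures converge weakly, in probability, to a deterministic measure $\nu$ determined by (13).

The right side of (13) is real analytic on $(-\eta,\infty)$. By Stieltjes inversion, $\lambda\,\nu(d\lambda)$ vanishes on $(-\infty,\eta)$. Letting $t\to0$ gives $\nu(\{0\})=\operatorname{tr}\overline{G^*(F-E)}$, and this equals $\int\chi\,d\nu$. ∎

## Appendix C. A least favorable distribution

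The next lemma shows that the residual $S-\hat S$ cannot be learned.

**Lemma 10.** *Let $\kappa$ be regular. There are distributions of $M$, drawn independently of $(S,Z)$, with the following property. Every subspace $\mathcal G\subset\mathbb R^{N\times r}$ of dimension $o(N)$, chosen as a possibly randomized function of $Y$, satisfies*
$$|\Pi_{\mathcal G}(S-\hat S)|=o_P(\sqrt N).$$

*Proof.* The function $g(\lambda)=(1-\chi(\lambda))/\lambda$ is bounded, and
$$\langle\psi,S-\hat S\rangle=\langle g(H)\Pi_{V^r}\psi,TS\rangle .$$
Also, $|(\Sigma^{-1}-F^{-1})S|=O_P(1)$. It therefore suffices to show, for such subspaces $\mathcal G\subset V^r$, that
$$|\Pi_{\mathcal G}(\Sigma^{-1}-\kappa)S|=o_P(\sqrt N). \tag{14}$$

**Step a: the distribution.** Let $W\in\mathbb R^{m\times r}$ have independent rows $w_i\sim\mathcal N(0,\sigma_i^2I)$, where
$$\sigma_i^2=\frac{N(N-m)}{m(N-i)(N-i+1)}.$$
These variances are $O(1/N)$. Telescoping gives
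$$\sum_i\sigma_i^2=1,\qquad (N-i+1)\sigma_i^2+\sum_{j>i}\sigma_j^2=\frac Nm. \tag{15}$$

Complete $W(W^\top W)^{-1/2}$ to an orthogonal matrix $O$, as its first $r$ columns. Let $[S,Z]O^\top=UL$ be the QR factorization, with $L$ in the group of upper triangular matrices with positive diagonal.

This group is solvable, hence amenable. By Reiter's property (Paterson, 1988), it carries probability measures $\pi_j$ with $\|g\pi_j-\pi_j\|_{TV}\to0$ for every group element $g$. Choose one, $\pi$, with $\mathbb E\|L\pi-\pi\|_{TV}\le1/m$. Draw $\Delta\sim\pi$ independently and set $M^\top=O^\top\Delta$.

Then $Y=U(L\Delta)$. Up to total variation $1/m$, the factor $L\Delta$ is independent of $(S,Z,W)$. We may therefore assume that $\mathcal G$ is a function of $U$ and of independent randomness, which we fix.

**Step b: a typical event.** Let $\mathbb P_0$ be the law under which $S$ is standard Gaussian. The true law is $\mathbb P=\ell(S)\mathbb P_0$, where
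$$\ell(S)=\det(\Sigma)^{-1/2}\exp\big(-\tfrac12\langle S,(\Sigma^{-1}-I)S\rangle\big).$$
Under $\mathbb P_0$, the matrices $U,L,W$ are independent and $U$ is a uniform frame. The entries of $L$ are independent, with $L_{ii}^2\sim\chi^2_{N-i+1}$ and $L_{ij}\sim\mathcal N(0,1)$ for $j>i$.

Put $X=LW$, so that $UX=S(W^\top W)^{1/2}$. Condition on the diagonal of $L$ and on the rows of $L$ and $W$ with index above $i$. Under $\mathbb P_0$, the row $X_i$ then has law $\mathcal N(0,\Omega_i)$, where
$$\Omega_i=L_{ii}^2\sigma_i^2I+\sum_{j>i}w_jw_j^\top .$$

For small $\delta>0$, let $\mathcal A$ be the event that $W^\top W$ and all the matrices $(m/N)\Omega_i$ are within $\delta$ of $I$ in norm. By (15) and Bernstein's inequality, $\mathbb P_0(\mathcal A^c)\le e^{-c(\delta)N}$ for large $N$, with $c(\delta)>0$.

Let $\mathcal S_\delta$ be the set of matrices $B$ with $r$ columns and $\|B^\top B/N-I\|\le\delta$. The conditional mean $\mathbb E_0[\ell(S)\mid L,W]$ depends only on $S^\top S$ and has expectation one. Its logarithm varies by at most $\mathcal C\delta'N$ over $S\in\mathcal S_{\delta'}$, a set of $\mathbb P_0$-probability at least $1/2$. It is therefore at most $2e^{\mathcal C\delta'N}$ on that set.

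Choosing $\mathcal C\delta'<c(\delta)$ and using (12), we get $\mathbb P(\mathcal A)\to1$. So $\mathcal A'=\mathcal A\cap\{S\in\mathcal S_\delta\}$ holds whp. On $\mathcal A'$,
$$X\in\mathcal S_{3\delta},\qquad |UX-S|\le\mathcal C\delta\sqrt N,\qquad \ell(S)\le e^{\mathcal C\delta N}\ell(UX). \tag{16}$$
The constants $\mathcal C$ in this proof do not depend on $\delta$.

**Step c: a reference density.** Let $q$ be the probability density on $\mathbb R^{m\times r}$ with
$$q(X)\propto\det(X^\top X)^{(N-m)/2}e^{-|X|^2/2}.$$
Under $q$, the matrix $X^\top X$ is Wishart with $N$ degrees of freedom. For an independent uniform frame $U$, the product $UX$ is thus standard Gaussian. Consequently $f_U(X)=\ell(UX)q(X)$ satisfies $\mathbb E_0\int f_U=1$.

When $(m/N)\Omega_i$ is within $\delta$ of $I$, the density of $\mathcal N(0,\Omega_i)$ is at most $e^{\mathcal C\delta}$ times that of $\mathcal N(0,(1+\delta)(N/m)I)$. Integrate out $X_1,\dots,X_m$ in this order. This shows that the $\mathbb P_0$-law of $X$, restricted to $\mathcal A$, has density at most $e^{\mathcal C\delta N}\varphi$, where $\varphi$ is the product of these Gaussian densities.

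On $\mathcal S_{3\delta}$, both $\log\varphi$ and $\log q$ vary by at most $\mathcal C\delta N$, and this set has $q$-mass at least $1/2$. Hence $\varphi\le2e^{\mathcal C\delta N}q$ there. With (16), for any sets $\mathcal B_U\subset\mathcal S_{3\delta}$,
$$\mathbb P(\mathcal A',\ X\in\mathcal B_U)\le2e^{\mathcal C\delta N}\,\mathbb E_0\int_{\mathcal B_U}f_U. \tag{17}$$

**Step d: a shift.** Fix a small $\epsilon>0$ and a matrix $h=h(U)$ with $|h|\le\sqrt N$. Take
$$\mathcal B_U=\{X\in\mathcal S_{3\delta}:\ \langle Uh,(\Sigma^{-1}-\kappa)UX\rangle>\epsilon N\}.$$
We have
$$\nabla\log f_U=-U^\top\Sigma^{-1}UX+(N-m)X(X^\top X)^{-1},$$
and the Hessian of $\log f_U$ is bounded where $X^\top X\succeq N/4$. So, for $X\in\mathcal B_U$, small $\tau>0$ and large $N$,
$$\log f_U(X-\tau h)-\log f_U(X)\ge(\tau\epsilon-\mathcal C\tau\delta-\mathcal C\tau^2)N .$$

Let $\tau$ be a small multiple of $\epsilon$, and let $\delta$ be a much smaller multiple of $\epsilon^2$. Then $\int_{\mathcal B_U}f_U\le e^{-c\epsilon^2N}\int f_U$ for some $c>0$. By (16) and (17),
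$$\mathbb P\big(\mathcal A',\ \langle Uh,(\Sigma^{-1}-\kappa)S\rangle>2\epsilon N\big)\le2e^{-c\epsilon^2N/2}.$$
The unit sphere of $\mathcal G$ has a $1/2$-net of size $5^{o(N)}$. A union bound over this net proves (14). ∎

## Appendix D. Proofs

We return to the notation of the main text. For a subspace $\mathcal W\subset\mathbb R^m$, let $\Theta(\mathcal W)$ be the upper left $r\times r$ block of $\Pi_{M^\top\mathcal W}$. Equivalently,
$$a^\top(I-\Theta(\mathcal W))a=\operatorname{dist}\big((a,0),M^\top\mathcal W\big)^2. \tag{18}$$
Put $\Theta_*=\Gamma_*(I+\Gamma_*)^{-1}$.

**Lemma 11.** *For every $\varepsilon>0$, there are distributions of $M$ under which every learned subspace $\mathcal W$ of dimension $o(m)$ satisfies $\Theta(\mathcal W)\preceq\Theta_*+\varepsilon$ whp.*

*Proof.* Append to the record $N'=\lceil\zeta N\rceil$ rows $Y'=[S',Z']M^\top$, with $[S',Z']$ independent and standard Gaussian. The learner does not see these rows. The extended record has
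$$\kappa_\zeta=1-\frac1{\alpha(1+\zeta)},\qquad \mathcal L_\zeta=\frac{\mathcal L+\zeta}{1+\zeta},$$
so $\kappa_\zeta$ is regular for all but finitely many $\zeta$.

Let $\Gamma^\zeta$ be its largest fixed point. Every limit point of $\Gamma^\zeta$ as $\zeta\to0$ solves (6), and so is dominated by $\Gamma_*$. Fix a regular choice $\zeta>0$ for which
$$\Theta^\zeta:=\Gamma^\zeta(I+\Gamma^\zeta)^{-1}\preceq\Theta_*+\varepsilon/2 .$$
Draw $M$ as in Lemma 10 for the extended record.

Let $\mathcal U\subset\mathbb R^{N'}$ be spanned by $Y'\mathcal W$ and by the appended parts of the columns of all signals in the range of $\chi(H)$. By Lemma 8, its dimension is $o(N)$ whp. It contains the columns of $\hat S'$, the appended part of $\hat S$.

Apply Lemma 10 to the signals that are supported on the appended rows and have columns in $\mathcal U$. This gives $|\Pi_{\mathcal U}S'-\hat S'|=o_P(\sqrt N)$. By Lemma 9, with $G$ supported at the extra point,
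$$S'^\top\Pi_{\mathcal U}S'/N'\to\Theta^\zeta .$$

Now fix $a\in\mathbb R^r$ and let $w$ be the projection of $(a,0)$ onto $M^\top\mathcal W$. It is independent of $[S',Z']$, and $[S',Z']w\in\mathcal U$. By (18),
$$\frac{|(I-\Pi_{\mathcal U})S'a|^2}{N'}\le\frac{|[S',Z']((a,0)-w)|^2}{N'}=a^\top(I-\Theta(\mathcal W))a+o_P(1).$$
The left side converges to $a^\top(I-\Theta^\zeta)a$. A finite net of vectors $a$ finishes the proof. ∎

### Proof of Theorem 1

For small $\varepsilon$, define $\Gamma_\varepsilon\succ0$ by $\Gamma_\varepsilon(I+\Gamma_\varepsilon)^{-1}=\Theta_*+\varepsilon$. Let $\phi$ be a single learned vector and write $M^\top\phi=(b,d)$. Lemma 11, applied to its span, says that
$$|d|^2\ge b^\top\Gamma_\varepsilon^{-1}b\quad\text{whp}. \tag{19}$$

The scalar filters $\theta^\top\tilde x_k=\sum_t\phi_t^\top y_{k-t}$ form a space of dimension at most $n$. Write $M^\top\phi_t=(b_t,d_t)$ and define
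$$\|\phi\|_M^2=\sum_t(|b_t|^2+|d_t|^2),\qquad \|\phi\|_Y^2=\frac1N\sum_t|Y\phi_t|^2.$$
By (12) and $\alpha>1$, whp the singular values of $[S,Z]/\sqrt N$ lie between positive constants. The two norms are then equivalent, and the second can be computed from the data.

Take a learned scalar filter with $\|\phi\|_Y=1$, and draw a lag $t$ with probability $|Y\phi_t|^2/N$. The vector $\phi_t$ is a randomized function of the data, so (19) applies to it. The lags violating (19) therefore have total weight $o_P(1)$.

Apply this to each point of an arbitrarily fine fixed-size net of the $\|\cdot\|_Y$ unit sphere. Uniformly in $\theta$, we obtain
$$\sum_t|d_t|^2\ge\sum_tb_t^\top\Gamma_\varepsilon^{-1}b_t-o_P(1)\|\phi\|_M^2 . \tag{20}$$

Now consider the filter $u_k=\sum_tb_t^\top\Gamma_\varepsilon^{-1/2}o_{k-t}$, with $o$ given by (5) at level $\Gamma_\varepsilon$. It has the same covariance with $x_k$ as $\theta^\top\tilde x_k$. Since $F\succ0$, the variance of $\theta^\top\tilde x_k$ is at least a constant times $\|\phi\|_M^2$. So (20) gives
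$$\operatorname{Var}u_k\le(1+o_P(1))\operatorname{Var}(\theta^\top\tilde x_k).$$
Comparing the variance explained in each direction of the state,
$$P(0)-\tilde P\preceq(1+o_P(1))\big(P(0)-P(\Gamma_\varepsilon)\big).$$
By Lemma 6(e), $P(\Gamma_\varepsilon)\to P_*$ as $\varepsilon\to0$. ∎

### Proof of Theorem 2

Pad the core so that $r=2n$.

**Step a: $\Theta(\hat{\mathcal W})\succeq\Theta_*-o_P(1)$.** Choose a rational $\beta$ close to one such that $1-1/(\alpha\beta)$ is positive and regular. By Lemma 6(e), it suffices to prove the claim for the fixed point at this value. In this step, $N$, $\kappa$, $\Gamma_*$, $\Theta_*$ and $H$ refer to the correspondingly shortened record.

Put $Q=I-\overline E=\Gamma_*(\Gamma_*+\kappa)^{-1}$. Lemma 9 gives $S^\top\hat S/N\to Q$.

Apply Lemma 10 to the span of the signals $X\phi$, with $X$ constant and $\phi$ in the range of $\chi(H)$. This gives $\hat S^\top(S-\hat S)=o_P(N)$, so $\hat S^\top\hat S/N\to Q$ as well. These statements involve only $(S,Z)$, so they hold for every $M$.

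Fix a candidate with $\beta_j=\beta$ and $\sup_\omega\|G_j-T\|\le\delta<\eta/2$. The algorithm uses it for all large $m$. By Lemma 8, its compression $H_j$ has at most $r^2$ eigenvalues in $[-\eta/2,\eta/2]$ whp. Hence $\chi(H_j)S$ lies in the span of the selected eigenvectors. Polynomial approximation of $\chi$ shows that $\|\chi(H_j)-\chi(H)\|\to0$ as $\delta\to0$, uniformly in $N$.

For $a'\in\mathbb R^r$, write
$$u=(\chi(H_j)S)a'=Sb+Zd,$$
so that $(b,d)\in M^\top\hat{\mathcal W}$. Let $u_\perp$ and $Z_\perp$ be the projections of $u$ and $Z$ onto the orthogonal complement of the columns of $S$. Then $u_\perp=Z_\perp d$.

Given $S$ and $V$, the vector $u$ is fixed. The restriction of $Z_\perp Z_\perp^\top$ to its range is Wishart, with dimension $m-r$ and $N-r$ degrees of freedom. Therefore
$$|u_\perp|^2/|d|^2\sim\chi^2_{N-m+1}$$
whenever $u_\perp\ne0$. Also, $d$ is a function of $(S,Z_\perp)$, and given $S$ the matrix $S^\top Z$ is independent of $Z_\perp$. Hence $S^\top Zd=O_P(\sqrt N)$.

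It follows that $b=S^\top u/N+o_P(1)$ and $|d|^2=|u_\perp|^2/(\kappa N)+o_P(1)$. Up to errors that vanish as $m\to\infty$ and then $\delta\to0$,
$$b=Qa',\qquad |d|^2=a'^\top(Q-Q^2)a'/\kappa .$$

Choose $a'=(\Gamma_*+\kappa)(I+\Gamma_*)^{-1}a$. These expressions become $b=\Theta_*a$ and $|d|^2=a^\top(\Theta_*-\Theta_*^2)a$. Thus
$$|(a,0)-(b,d)|^2=a^\top(I-\Theta_*)a,$$
and (18) proves the claim.

**Step b: $\Theta(\hat{\mathcal W})\to\Theta_*$.** The space $\hat{\mathcal W}$ has dimension at most $r^3p$, so Lemma 11 applies to it. The space $M^\top\hat{\mathcal W}$ depends only on $[S,Z]$. The resulting upper bound therefore holds for every $M$.

**Step c: identification.** In an orthonormal basis of $M^\top\hat{\mathcal W}$, the compressed output is
$$v_k=B^\top s_k+D^\top\xi_k,\qquad B^\top B+D^\top D=I,\qquad BB^\top=\Theta(\hat{\mathcal W}).$$
For estimating the state, this is equivalent to (5) with $\Gamma=B(D^\top D)^{-1}B^\top$, which converges to $\Gamma_*$ by Step b.

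Let $x^v=\mathbb E[x_k\mid v_k^-]$. Since $p\to\infty$, its error covariance is eventually between the infinite-past error and the error for any fixed past length. By continuity, it converges to $P_*$.

The covariance of $(v_k^-,v_k^+)$ has dimension $O(\log^2N)$, and its eigenvalues lie between positive constants. The sample autocovariances of $s$ on the held-out data have mean square error $O(1/N_{\rm h})$. The held-out noise $\xi$ is independent of $(s,B,D)$. So each entry of the sample covariance of $(v_k^-,v_k^+)$ has mean square error $O(1/N_{\rm h})$, and the whole matrix is consistent in spectral norm.

In particular, the basis used by the algorithm is orthonormal up to a factor $I+o_P(1)$. Also, $\hat G$ is within $o_P(1)$ of the population regression matrix.

The population fitted value is $\mathcal Ox^v$, where $\mathcal O$ stacks the matrices $B^\top C_0A^j$ for $0\le j<n$. Its covariance has rank at most $n$. Keeping $n$ principal directions therefore gives
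$$\|\operatorname{Cov}(\hat U\tilde x_k-\mathcal Ox^v)\|=o_P(1).$$
Let $\mathcal O_*$ stack the matrices $\Theta_*C_0A^j$. Multiplying each block by $B$ shows that $\mathcal O_*x^v$ is a linear function of $\tilde x_k$, up to $o_P(1)$ in mean square.

Finally, let $x^o$ be the KF estimate from (5) at level $\Gamma_*$. By Lemma 6(b), the component of $s$ in $\ker\Gamma_*$ is independent of $o$. Hence $C_0A^jx^o$ lies in the range of $\Theta_*$. By observability, $x^o=B_*\mathcal O_*x^o$ for a fixed matrix $B_*$.

Since $\operatorname{Cov}(x^v)\to\operatorname{Cov}(x^o)$, the same relation holds for $x^v$ up to $o_P(1)$. Thus $x^v$ is asymptotically a linear function of $\tilde x_k$, and $\tilde P\preceq P_*+o_P(1)$. The reverse inequality holds because $\tilde x_k$ is a function of $v_k^-$. ∎

### Proof of Corollary 3

By Parseval's identity, $\|\mathcal L\|=1+\mu$. So Lemma 6(d) says that $\Gamma_*\ne0$ exactly when $(\alpha-1)\mu>1$.

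It remains to show that $P_*=P(0)$ forces $\Gamma_*=0$. In that case the state is uncorrelated with the past of $o$, so $\Lambda_k\Gamma_*=0$ for $k\ge1$. The block of $F$ on the range of $\Gamma_*$ is then the identity. On that block, (6) reads $\Gamma_*=\Gamma_*/\kappa$, so $\Gamma_*=0$. ∎

### Proof of Theorem 4

All constants in this proof are universal.

**Step a: reduction to a Jensen gap.** Put $\epsilon=r/(\alpha-1)$ and $R'=R_0+C_0P_*C_0^\top$. The latter is the error covariance for predicting $s_k$ from the past of $o$, so $R'\preceq I$. The Kolmogorov–Szegő formula for $s$ and for $o$ gives
$$\log\det R_0=\overline{\log\det F},\qquad \log\det(I+\Gamma_*R')=\overline{\log\det F}-\overline{\log\det E}.$$
By (6), $R'^{-1}+\Gamma_*\succeq\kappa\overline E^{-1}$. With $\tilde E=\overline E^{-1/2}E\,\overline E^{-1/2}$, we obtain
$$\log(1+\mathcal J_*^2)\le\log\frac{\det R'}{\det R_0}\le\epsilon-\overline{\log\det\tilde E}. \tag{21}$$

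The map $X\mapsto\kappa\overline{\tilde EX\tilde E}$ is self-adjoint and similar to (9). By Lemma 6(c), its norm is at most one. Evaluating its quadratic form at $I$ gives
$$\overline{|\tilde E-I|^2}\le r(1/\kappa-1)=\epsilon. \tag{22}$$

**Step b: using the order.** Let $\lambda_i$ be the eigenvalues of $\tilde E$, and set
$$u=\sum_i\log\frac{(1+\lambda_i)^2}{4\lambda_i}\ge0 .$$
Where $|\tilde E-I|\le1/2$, we have $u\le|\tilde E-I|^2/2$. Hence $\min(u,1)\le4|\tilde E-I|^2$ everywhere. By (22), $\overline{\min(u,1)}\le4\epsilon$, and the set $\Omega=\{u>1\}$ has normalized measure at most $4\epsilon$. For large $c_3$, this is at most $1/4$.

The function $F$ has McMillan degree at most $2n$, and hence so does $\tilde E$. Thus $u$ is a constant plus a signed sum of $O(n)$ functions $\log|e^{i\omega}-a|$. The mean oscillation of such a function over any arc is bounded uniformly in $a\in\mathbb C$. So $w=\max(u-1,0)$ has mean oscillation at most $\mathcal Cn$ over every arc.

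Cover $\Omega$, up to a null set, by the maximal dyadic arcs in which it has density above $1/4$. Their total measure is at most $16\epsilon$. By maximality, $w$ vanishes on at least half of each arc, so its mean there is at most $2\mathcal Cn$. This proves $\overline u\le\mathcal Cn\epsilon$.

For $\lambda>0$,
$$\lambda-1-\log\lambda\le\log\frac{(1+\lambda)^2}{4\lambda}+\frac{(\lambda-1)^2}{2}.$$
Since $\tilde E$ has average $I$, it follows that $-\overline{\log\det\tilde E}\le\overline u+\epsilon/2$. By (21) and $r\le2n$,
$$\log(1+\mathcal J_*^2)\le\mathcal Cn^2/\alpha .$$
This proves the upper bound.

**Step c: a hard system.** For $n<28$, example (7) with $a$ close to one proves the lower bound. Otherwise, let $q=\lfloor n/2\rfloor$ and $\gamma=q/(8\alpha)\le1$. Define
$$\tau=\frac{\tan(\omega/2)}{\gamma},\qquad B=\frac{1+i\tau}{1-i\tau},\qquad h=\frac1{1+\tau^{2q}},\qquad v=\frac{(1,B,\dots,B^{q-1})^\top}{\sqrt q}.$$

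For $0<\theta<1$, put $G=\theta hvv^*$ and $F_0=I-G$. This is a positive definite real rational spectral density of McMillan degree at most $4q\le2n$. Its minimum phase factor defines a system of order at most $n$ that satisfies Assumption 1. We take the core $F=\overline{F_0}^{-1/2}F_0\overline{F_0}^{-1/2}$.

Since $h\le2/(1+\tau^2)$,
$$h\,\frac{d\omega}{2\pi}=\frac{\gamma h\,d\tau}{\pi(1+\gamma^2\tau^2)}\le2\gamma\,\frac{d\tau}{\pi(1+\tau^2)} .$$
Under the Cauchy law on the right, $B$ is uniform on the unit circle. Hence $\overline G\preceq(2\gamma/q)I\preceq I/2$.

For symmetric $X$, Parseval's identity and Cauchy–Schwarz along each diagonal of $X$ give
$$\overline{\operatorname{tr}[(X(G-\overline G))^2]}\le\overline{h|v^*Xv|^2}\le\frac{2\gamma}q|X|^2 .$$
Now $\mu=\max_{|X|=1}\overline{\operatorname{tr}[(X(F-I))^2]}$, and the normalization costs a factor of at most $4$. So $\mu\le8\gamma/q=1/\alpha$.

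By Corollary 3, $P_*=P(0)$, and thus $R'=I$. Consequently,
$$\mathcal J_*^2\ge-\log\det R_0=\log\det\overline{F_0}-\overline{\log(1-\theta h)}.$$
The first term is at least $q\log(1-2\gamma/q)\ge-4\gamma$. As $\theta\uparrow1$, the second term, with its sign, tends to
$$\overline{\log(1+\tau^{-2q})}\ge\frac{\gamma}{2\pi}\int_{-1}^12q\log\frac1{|\tau|}\,d\tau=\frac{2q\gamma}\pi .$$
Since $q\ge14$, we conclude that $\sup\mathcal J_*^2\ge q\gamma/3=q^2/(24\alpha)$. ∎

### Proof of Proposition 5

Here $F=1-\frac{2a}{1+a^2}\cos\omega$. By (6) and direct integration,
$$\frac1\alpha\le1-\Gamma_*\overline E=\overline{(1+\Gamma_*F)^{-1}}\le(1+2\Gamma_*)^{-1/2}.$$
Hence $\Gamma_*<\alpha^2/2$. Write $M^\top\hat K^\top=(b,d)$. By (19) with a small $\varepsilon$, whp $b^2\le\alpha^2|d|^2/2$.

The output of (8) equals $bx_k/\sqrt{1+a^2}$ plus independent noise of variance $|d|^2/(1-a^2)$. Its signal-to-noise ratio is therefore at most $\alpha^2(1-a)$, which proves the first claim.

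The second claim follows from Theorem 4, because $\mathcal J_*^2=a^2P_*$ and $a\ge1/2$. ∎
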